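# Sharp Range Thresholds for Velocity-Bias Estimation in a Geometric SLAM Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashim (2021) proposed two geometric filters for simultaneous localization and mapping (SLAM) with biased velocity measurements. One is deterministic, and the other is stochastic and uses an inertial measurement unit (IMU). We determine how their guarantees break down as the robot leaves its landmarks. Velocities are bounded, and the landmarks are non-collinear and measured exactly. Let $\Theta(t)=\int_0^t(1+r^2)^{-1}$, where $r$ is the distance to the landmark centroid.

Without noise, the bias error of the deterministic filter is $O(e^{-c\Theta(t)})$. For a distant robot that faces its landmarks, this rate is sharp up to the constant $c$. A path guarantees convergence of the bias estimate under every attitude history if and only if $\Theta(\infty)=\infty$. On a straight line flown at constant speed without rotation, almost every initial estimate produces an asymptotically logarithmic spiral, for every choice of gains. If the distance along the line is instead $\sqrt{\kappa(1+t)}$, we find the exact $\kappa$ at which the estimated frame stops converging.

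In level flight to infinity with a noise-free gyroscope, the stochastic filter drives its estimate of the vertical velocity bias to zero, whatever the true value. We also give an obstruction for general constant-gain gradient bias laws, and a modified deterministic filter that converges exponentially at every range.

**Index Terms.** SLAM, nonlinear observer, velocity bias, convergence rate, lower bound.

## I. Introduction

A robot without absolute positioning must estimate its pose and its map from body-frame measurements. Low-cost velocity sensors are biased, and an uncorrected bias becomes a drift of the whole map. A SLAM filter therefore has to learn the bias from the landmarks.

Geometric observers offer proofs of convergence for this task. Following Mahony and Hamel [2], observers with bias estimation were developed in [3]–[5]. Hashim [1] studies two of them. Theorem 1 of [1] asserts, for bounded velocities, that the landmark innovations of a deterministic filter decay exponentially and that its pose error converges. Theorem 2 of [1] treats a stochastic filter with an IMU. Its proof uses an upper bound on the landmark measurements and also concludes that the position error converges.

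Bounded range is a common hypothesis in this literature. It is assumed in the general theory of gradient observers with input bias [6] and in visual SLAM [7]. For linear adaptive systems, uniform convergence is governed by persistent excitation [8], and divergent-sum conditions give convergence without it [9], [10]. The design in [11] weakens the excitation needed in visual SLAM. We know of no convergence rate or range threshold for gradient SLAM filters on unbounded paths. On such paths the regressor is unbounded and ill conditioned, and it drives nonlinear error dynamics.

The underlying geometry is familiar from computer vision [12]: for a distant scene, a translation resembles a small rotation. Here the bias remains exactly identifiable at every range, yet the filter can fail to learn it. The contributions are as follows.

1. For the noise-free deterministic filter, we prove a convergence rate on every bounded-velocity motion, a matching lower bound for distant motions of fixed bearing, and an exact criterion for paths (Theorem 1, Corollary 1).
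2. On straight lines without rotation, we find the asymptotic spiral and the exact threshold for convergence of the frame (Theorem 2). Conclusions 1 and 3 of [1, Theorem 1] are therefore false as stated, although they hold on bounded paths.
3. On escaping motions of planar bearing, without gyroscope noise, the stochastic filter loses one component of the bias at every tuning (Theorem 3).
4. We trace the obstruction to the constant-gain gradient structure (Theorem 4) and remove it from the deterministic filter (Theorem 5).

Section II fixes notation. Section III formulates the problem and proves the basic lemmas. Section IV contains the main results, Section V works out an example, and Section VI concludes.

## II. Math Notation and Preliminaries

The Euclidean norm is $|\cdot|$, and $[v]_\times y=v\times y$. A vector $\eta\in\mathbb R^6$ is split as $(\eta_\Omega,\eta_V)$. Given positive weights $w_1,\dots,w_n$, which are the numbers $1/\alpha_i$ of [1], put
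$$m=\sum_i w_i,\qquad \bar v=\frac1m\sum_i w_iv_i,\qquad \|v\|^2=\sum_i w_i|v_i|^2 .$$
For an integer $k$, let $I_k=[k,k+1]$. A subscript $k$ on a function of time denotes its value at time $k$.

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the gains, the landmarks, the velocity bounds, and the number $h$ in Definition 1. In particular, they do not depend on the range. Constants $c_0,C_0$ may also depend on the motion and the initial estimate.

## III. SLAM Formulation at Long Range

### A. Kinematics and Measurements

The pose $(R,P)$ and the fixed landmarks $p_i$ satisfy
$$\dot R=R[\Omega]_\times,\qquad \dot P=RV,\qquad y_i=R^\top(p_i-P).$$
The filter receives all the $y_i$, together with $\Omega_m=\Omega+b_\Omega$ and $V_m=V+b_V$. The bias $b=(b_\Omega,b_V)$ is constant. Noise is added only in Section IV-B.

**Assumption 1.** The landmarks are not collinear, and $\Omega,V$ are continuous and bounded.

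This assumption holds throughout. Put $z_i=y_i-\bar y$ and $J=-\sum_i w_i[z_i]_\times^2$. The matrix $J$ is positive definite with constant eigenvalues. Define
$$\chi=(1+|\bar y|^2)^{-1/2},\qquad \Theta(t)=\int_0^t\chi^2 .$$
Since $|\bar y|=|P-\bar p|$ is Lipschitz, $\chi$ varies by a bounded factor on unit intervals.

**Definition 1.** A motion has *planar bearing* if $|a^\top\bar y|\le h$ at all times, for a constant unit vector $a$ and some $h<\infty$. It has *fixed bearing* if $|\nu\times\bar y|\le h$ at all times, for a constant unit vector $\nu$.

Fixed bearing implies planar bearing for every unit $a\perp\nu$. Level motion with arbitrary yaw has planar bearing, with $a$ vertical. A straight line without rotation has fixed bearing, as does any motion in which the robot keeps facing $\bar p$.

### B. Gradient Bias Laws

Both filters of [1] update the bias using a vector of the form
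$$\eta=\Big(g+\sum_i y_i\times f_i,\ \sum_i f_i\Big),\tag{1}$$
where the $f_i$ are landmark innovations and $g$ is an attitude innovation. At long range, every such vector is nearly orthogonal to one direction.

**Lemma 1.** For a motion of planar bearing, put $s=(\chi^2\,a\times\bar y,\ a)$. Then $|s_\Omega|\le\chi$ and $|\dot s|\le C\chi^2|\dot{\bar y}|\le C\chi$. Every vector (1) satisfies
$$|s^\top\eta|\le C\chi\Big(|g|+\sum_i|f_i|\Big).$$

*Proof.* The bounds on $s$ follow from its definition and $\dot{\bar y}=-\Omega\times\bar y-V$. Moreover,
$$s^\top\eta=s_\Omega^\top g+\sum_i(s_\Omega\times y_i+a)^\top f_i ,$$
and $s_\Omega\times y_i+a=\chi^2\big(a+(a^\top\bar y)\bar y\big)+s_\Omega\times z_i=O(\chi)$. ∎

### C. Error Criteria

As in [1], define
$$\tilde R=\hat RR^\top,\qquad \tilde P=\hat P-\tilde RP,\qquad \tilde b=b-\hat b,$$
$$e_i=\hat p_i-\hat Ry_i-\hat P=\hat p_i-\tilde Rp_i-\tilde P,\qquad \varepsilon_i=\hat R^\top e_i .$$
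Both filters propagate the pose by
$$\dot{\hat R}=\hat R[\Omega_m-\hat b_\Omega-W_\Omega]_\times,\qquad \dot{\hat P}=\hat R(V_m-\hat b_V-W_V).\tag{2}$$
The deterministic filter takes $f_i=w_i\varepsilon_i$ and $g=0$ in (1), and sets
$$\dot{\hat p}_i=-k_pe_i,\qquad \dot{\hat b}=-\Gamma\eta,\qquad W=-k_w\eta .\tag{3}$$
Here $\Gamma=\mathrm{diag}(\gamma_1\mathbf I_3,\gamma_2\mathbf I_3)$, and all gains are arbitrary positive numbers.

Put $\xi=\tilde b+k_w\eta$. The error $x=(\varepsilon,\tilde b_\Omega,\tilde b_V)\in\mathbb R^{3n+6}$ satisfies
$$\dot\varepsilon_i=-\omega\times\varepsilon_i-k_p\varepsilon_i-\xi_\Omega\times(y_i+d_i)-\xi_V,\qquad \dot{\tilde b}=\Gamma\eta,\tag{4}$$
with $\omega=\Omega+\xi_\Omega$ and $d_i=0$. We call such an $x$ a *filter solution*. "Almost every initial estimate" refers to Lebesgue measure on $x(0)$. For any fixed initial pose estimate, this is equivalent to Lebesgue measure on $(\hat p(0),\hat b(0))$.

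We also regard (4) as a linear system with prescribed continuous coefficients $\omega,d_i$. The difference $x-x'$ of two filter solutions solves this system with $\omega=\Omega+\xi_\Omega$ taken from $x$, and $d_i=\varepsilon_i'$.

The function $\mathcal V=\frac12\|\varepsilon\|^2+\frac12\tilde b^\top\Gamma^{-1}\tilde b$ obeys
$$\dot{\mathcal V}=-k_p\|\varepsilon\|^2-k_w|\eta|^2-\sum_iw_i\varepsilon_i^\top(\xi_\Omega\times d_i).\tag{5}$$
In particular, filter solutions are bounded and exist for all time. Put $D_k^2=\int_{I_k}(\|\varepsilon\|^2+|\eta|^2)$.

**Lemma 2.** For each $B>0$ there are $d_0,c,C>0$ with the following property. If a solution of (4) has $\|\omega\|_{L^2(I_k)}\le B$ and $|d_i|\le d_0$ on $I_k$, then:

(a) $\sup_{I_k}|\tilde b_\Omega|+\|\xi_\Omega\|_{L^2(I_k)}\le CD_k$.

(b) $\mathcal V_k-\mathcal V_{k+1}\ge cD_k^2$ and $\int_{I_k}|\dot{\mathcal V}|\le CD_k^2$.

(c) $\chi_k^2\mathcal V_k\le CD_k^2$.

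(d) Under planar bearing, $|a^\top\eta_V|\le C\chi(\|\varepsilon\|+|\eta|)$, and hence $\int_{I_k}|a^\top\dot{\tilde b}_V|\le C\chi_kD_k$.

(e) Under fixed bearing, with $u=\nu\times\tilde b_V$, we have $\sup_{I_k}|\nu^\top\tilde b_V|\le CD_k$ and $\mathcal V_k\le C(D_k^2+|u_k|^2)$.

*Proof.* From $\dot{\tilde b}=\Gamma\eta$,
$$\sup_{I_k}|\tilde b-\tilde b(k)|+\|\xi-\tilde b(k)\|_{L^2(I_k)}\le CD_k.\tag{6}$$
Let $\psi\ge0$ be a translate of a fixed smooth bump, supported in $I_k$ and of integral one. Put $L=\sum_iw_iz_i\times\varepsilon_i$. Since $\sum_iw_iz_i=0$ and $\dot z_i=-\Omega\times z_i$,
$$|\dot L+J\xi_\Omega|\le C(1+|\omega|)\|\varepsilon\|+Cd_0|\xi_\Omega| .$$
Integrate against $\psi$, integrate the term $\dot L$ by parts, and use (6). This gives
$$\Big|\Big(\int\psi J\Big)\tilde b_\Omega(k)\Big|\le CD_k+Cd_0|\tilde b_\Omega(k)| .$$
Since $\int\psi J\succeq c\mathbf I_3$, part (a) follows for small $d_0$. The last term of (5) then has $L^1(I_k)$ norm at most $Cd_0D_k^2$, which proves (b) after decreasing $d_0$.

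The weighted mean of (4) is
$$\dot{\bar\varepsilon}=-\omega\times\bar\varepsilon-k_p\bar\varepsilon-\xi_\Omega\times(\bar y+\bar d)-\xi_V.\tag{7}$$
Integrating against $\psi$ gives $|\tilde b_V(k)|\le CD_k/\chi_k$. Under fixed bearing, $|\nu^\top(\xi_\Omega\times\bar y)|\le h|\xi_\Omega|$, so integrating against $\psi\nu$ gives $|\nu^\top\tilde b_V(k)|\le CD_k$.

At some point of $I_k$ we have $\|\varepsilon\|\le D_k$. By (a), (b) and (6), it follows that $\mathcal V_k\le C(D_k^2+|\tilde b_V(k)|^2)$. This proves (c) and (e). Part (d) follows from Lemma 1 and $a^\top\eta_V=s^\top\eta-s_\Omega^\top\eta_\Omega$. ∎

Fix the value of $d_0$ belonging to $B=1+\sup|\Omega|$.

**Definition 2.** A solution of (4) is *tame from time $k$* if, on $[k,\infty)$, we have $|d_i|\le d_0$ and the function $G=|\omega-\Omega|+\max_i|d_i|$ has $L^2$ norm at most one.

For a filter solution, (5) gives $\|\xi_\Omega\|_{L^2(I_j)}\le C\sqrt{\mathcal V_k}$ for $j\ge k$, and $\sum_{j\ge k}D_j^2\le C\mathcal V_k$. Lemma 2(a), with $B$ chosen accordingly, has two consequences:

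- Every filter solution has $\xi_\Omega\in L^2$, so it is tame from some time on.
- There is $\delta_0>0$, independent of $k$, such that the difference of two filter solutions with $\mathcal V_k\le\delta_0$ is tame from time $k$.

The next lemma is an invariant cone argument.

**Lemma 3.** Under fixed bearing there are constants $r_0$ and $K\ge\max(2,1/\gamma_2)$ with the following property. Let a solution be tame from time $k$, and suppose $|\bar y|\ge r_0$ on $[k,\infty)$. Call an index $j$ *slow* if $0<\mathcal V_j\le K|u_j|^2$.

If $k$ is not slow, then $\mathcal V_{k+1}\le\vartheta\mathcal V_k$, where $\vartheta=1-1/K$. If $k$ is slow, then every $l\ge k$ is slow, $|u|^2$ and $\mathcal V$ are comparable to $\mathcal V_l$ on $I_l$, and
$$\log(\mathcal V_k/\mathcal V_l)\le C\big(1+\Theta(l)-\Theta(k)\big).\tag{8}$$

*Proof.* For large enough $K$, Lemma 2(b),(e) give
$$\mathcal V_{k+1}\le(1-2/K)\mathcal V_k+|u_k|^2.$$
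This proves the first claim. If $k$ is slow, it gives $\mathcal V_{k+1}\le(K-1)|u_k|^2$. By Lemma 2(b),(d),
$$\sup_{I_k}|u-u_k|\le C\chi_k\frac{D_k}{\sqrt{\mathcal V_k}}|u_k|\le C\chi_k|u_k|.\tag{9}$$
For large $r_0$, the index $k+1$ is therefore slow, and induction applies. Comparability follows from (9), Lemma 2(b) and $|u|^2\le2\gamma_2\mathcal V$.

Let $\Lambda=\log(\mathcal V_k/\mathcal V_l)$. Lemma 2(b) gives $\sum_{j=k}^{l-1}D_j^2/\mathcal V_j\le C\Lambda$. By (9) and Cauchy–Schwarz,
$$\Lambda\le C+2\log\frac{|u_k|}{|u_l|}\le C+C\sqrt{\Lambda\,(\Theta(l)-\Theta(k))}.$$
This implies (8). ∎

**Lemma 4.** Let $\rho(t)\ge1$ be continuous and let $a$ be a unit vector. Suppose that, for all large $k$, no solution that is tame from time $k$ and has $x(k)=(0,0,a)$ satisfies $\rho x\to0$. Then $\rho x\not\to0$ for almost every initial estimate.

*Proof.* Let $Z_k$ be the Borel set of states at time $k$ with $\mathcal V\le\delta_0$ whose filter solutions satisfy $\rho x\to0$. The difference of two such solutions is tame and has the same decay. By linearity of (4), for large $k$ the set $Z_k$ meets each line parallel to $(0,0,a)$ at most once. It is null by Fubini's theorem.

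The map $x(0)\mapsto x(k)$ is a $C^1$ diffeomorphism onto its image, so the preimage of $Z_k$ is null. These preimages, over all large $k$, cover the initial errors with $\rho x\to0$. ∎

## IV. Range Limits of the Nonlinear Filters

### A. Deterministic Filter without IMU

**Theorem 1.** Consider the filter (2), (3) with any positive gains.

1. For every motion and initial estimate, $e_i\to0$, $\tilde b_\Omega\to0$, and $|x(t)|\le C_0e^{-c\Theta(t)}$.
2. Suppose the bearing is planar and $\Theta(\infty)<\infty$. Then $|\tilde b_V(t)|$ has a positive limit for almost every initial estimate.
3. Suppose the bearing is fixed and $|\bar y(t)|\ge r_0$ for all large $t$, where $r_0$ is a sufficiently large constant. Then, for almost every initial estimate, $|\tilde b_V(t)|\ge c_0e^{-C\Theta(t)}$ for all large $t$.

*Proof.* 1) Once the solution is tame, Lemma 2(b),(c) give $\mathcal V_{k+1}\le(1-c\chi_k^2)\mathcal V_k$. This proves the rate. Since $D_k\to0$, Lemma 2(a) gives $\tilde b_\Omega\to0$.

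By (6) and Lemma 2(b), the oscillation of $\|\varepsilon\|^2=2\mathcal V-\tilde b^\top\Gamma^{-1}\tilde b$ on $I_k$ tends to zero. Its minimum there is at most $D_k^2$. Hence $e_i\to0$.

2) Take a tame solution with $x(k)=(0,0,a)$. By Lemma 2(b),(d), the total change of $a^\top\tilde b_V$ after time $k$ is at most
$$C\sum_{j\ge k}\chi_jD_j\le C\sqrt{\Theta(\infty)-\Theta(k)}.$$
This is less than $1/2$ for large $k$, so $x\not\to0$. By Lemma 4 with $\rho=1$, the limit of $\mathcal V$ is positive for almost every filter solution. By part 1, that limit equals $\lim|\tilde b_V|^2/(2\gamma_2)$.

3) If a filter solution has a sufficiently late slow index, Lemma 3 gives the bound. Otherwise $|x(t)|=O(\vartheta^{t/2})$, so $\rho x\to0$ for $\rho=\vartheta^{-t/4}$.

We show that this second case is null. Take a unit vector $a\perp\nu$. For large $k$, a tame solution with $x(k)=(0,0,a)$ is slow at $k$. By (8), it satisfies $|x(t)|\ge ce^{-C(t-k)/r_0^2}$. Enlarge $r_0$ until $C/r_0^2<-\frac14\log\vartheta$. Then $\rho x\not\to0$, and Lemma 4 applies. ∎

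**Corollary 1.** Fix a path $P(t)$ with bounded continuous velocity. The bias estimate converges to $b$ for all initial estimates and all attitude histories satisfying Assumption 1 if and only if
$$\int_0^\infty\frac{dt}{1+|P(t)-\bar p|^2}=\infty .$$

*Proof.* Sufficiency is part 1. If the integral is finite, then $|P-\bar p|\to\infty$. The direction $N=(\bar p-P)/|\bar p-P|$ eventually has a bounded continuous derivative. Turning with inertial angular velocity $N\times\dot N$ from then on keeps $R^\top N$ constant. The bearing is then fixed, and part 2 applies. ∎

**Remark 1.** If $\int\|e\|<\infty$, the estimates $\hat p_i$ converge. So do $\tilde Rp_i+\tilde P=\hat p_i-e_i$, and non-collinearity gives convergence of $(\tilde R,\tilde P)$. Thus Theorem 1 proves the conclusions of [1, Theorem 1] on bounded paths. It also limits them: at constant range $r\ge r_0$ and fixed bearing, the exponential rate has exact order $r^{-2}$ for almost every initial estimate.

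Convergence of the frame $(\tilde R,\tilde P)$ has its own threshold. Consider a straight line without rotation:
$$R\equiv\mathbf I_3,\qquad \bar y=r(t)\nu+y_0,\qquad y_0\perp\nu .\tag{10}$$
Here $J$ is constant. Let $\Pi$ be the orthogonal projection onto $\nu^\perp$. Define $A=(\Pi J^{-1}|_{\nu^\perp})^{-1}$, and let $\lambda>0$ be its least eigenvalue.

**Theorem 2.** Consider the filter (2), (3) with any positive gains on the motion (10).

1. Suppose $V\neq0$ is constant. For almost every initial estimate there are $R_\infty\in\mathbb{SO}(3)$ and $\omega_0$ with $\omega_0\times V\ne0$ such that
$$\tilde R(t)=R_\infty e^{[\omega_0]_\times\log t}+o(1),\qquad \hat P(t)=t\,R_\infty e^{[\omega_0]_\times\log t}V+o(t).$$
In particular, $\tilde R$ has no limit and $\int_0^\infty\|e\|=\infty$.

2. Suppose $r(t)=\sqrt{\kappa(1+t)}$, and put
$$\mu=\frac{\gamma_2\lambda}{k_p\kappa},\qquad \kappa_*=\frac{2\gamma_2\lambda}{k_p}.$$
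Then $|x(t)|=O(t^{-\mu})$ for every initial estimate, and $|\tilde b_V(t)|$ has exact order $t^{-\mu}$ for almost every one. If $\kappa<\kappa_*$, then $(\tilde R,\tilde P)$ always converges. If $\kappa\ge\kappa_*$, then $\tilde R$ has no limit for almost every initial estimate.

*Proof. Step 1: reduction.* Work at times when $r\ge1$, with a tame solution. Put
$$F_0=\|\varepsilon\|+|\tilde b_\Omega|+|\nu^\top\tilde b_V|,\qquad F=F_0+|\eta|.$$
Then $|\xi_\Omega|\le CF$, and Lemma 2 gives $\int_k^\infty F^2\le C\mathcal V_k$. Write $X\simeq Y$ if
$$X-Y=\dot\zeta+O(FG+F/r)$$
for some $C^1$ function $\zeta$ with $|\zeta|\le CF_0$. Constant linear maps preserve this relation.

We have $\eta_\Omega=\dot{\tilde b}_\Omega/\gamma_1\simeq0$. Also $\eta_V\simeq0$, because $\nu^\top\eta_V$ is the derivative of $\nu^\top\tilde b_V/\gamma_2$, while $\Pi\eta_V=O(F/r)$ by Lemma 2(d). Since $\dot u=\gamma_2\,\nu\times\eta_V$,
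$$L=\eta_\Omega-\bar y\times\eta_V\simeq-r\dot u/\gamma_2 .$$
Equation (4) gives $\dot L=-k_pL-J\xi_\Omega+O(FG)$. Therefore
$$\xi_\Omega\simeq\frac{k_p}{\gamma_2}J^{-1}r\dot u .$$
Taking the cross product of $\nu$ with (7) gives
$$r\Pi\xi_\Omega=-u-\nu\times\dot{\bar\varepsilon}+O(F+FG).$$
As $\dot r$ is bounded, $\dot{\bar\varepsilon}/r\simeq0$, so $\Pi\xi_\Omega\simeq-u/r$. Combining the two relations for $\xi_\Omega$ yields
$$r\dot u\simeq-\frac{\gamma_2}{k_pr}Au,\qquad \xi_\Omega\simeq\omega_*:=-\frac1rJ^{-1}Au.$$

Let $\zeta_1$ and $\zeta_2$ be the functions implicit in these two relations. By projection we may take $\zeta_1\perp\nu$. Then $v=u-\zeta_1/r$ satisfies
$$\dot v=-\frac{\gamma_2}{k_pr^2}Av+O\Big(\frac{FG}{r}+\frac F{r^2}\Big).\tag{11}$$
For a filter solution, $G=|\xi_\Omega|\le CF$, $F_0\to0$, and $\dot{\tilde R}=\tilde R[\xi_\Omega]_\times$. Hence $S=\tilde R(\mathbf I_3-[\zeta_2]_\times)$ satisfies
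$$S-\tilde R\to0,\qquad \dot S=S[\omega_*]_\times+O(F^2+F/r).\tag{12}$$
The constant in (12) may depend on the solution.

*Step 2: constant speed.* Choose $\nu=-V/|V|$, so that $r=|V|t+O(1)$ and $\Theta(\infty)<\infty$. Lemma 2(d) and Cauchy–Schwarz give $u(t)=u_\infty+O(t^{-1/2})$. Since $\nu^\top\tilde b_V\to0$, Theorem 1(2) shows that $u_\infty\ne0$ for almost every initial estimate.

Put $\omega_0=-J^{-1}Au_\infty/|V|$. Then $\Pi\omega_0=-u_\infty/|V|\neq0$. Both $\omega_*-\omega_0/t$ and the remainder in (12) are integrable at infinity. So $Se^{-[\omega_0]_\times\log t}$ has an integrable derivative. Its limit is a rotation $R_\infty$, because $S-\tilde R\to0$.

Finally, $\hat P=\hat p_i-e_i-\tilde Ry_i$, where $y_i=-tV+O(1)$ and $\hat p_i=o(t)$. This gives the formula for $\hat P$. Remark 1 gives $\int\|e\|=\infty$.

*Step 3: square-root escape.* Constants may now depend on $\kappa$. Take a tame solution that is slow at a large index $k$, and let $T=2^jk$.

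On $[T,2T]$, the increment of $\Theta$ is bounded. By Lemma 3, $\mathcal V$ and $|u|^2$ are comparable to $\mathcal V_T$ there. So is $|v|^2$, because $|\zeta_1|\le C\sqrt{\mathcal V}$. By Cauchy–Schwarz, the remainder in (11) has $L^1([T,2T])$ norm at most $C\sqrt{\mathcal V_T/T}$. Summing over $j$, we find that $Y=(1+t)^\mu v$ obeys
$$\dot Y=-\frac{\gamma_2(A-\lambda)}{k_p\kappa(1+t)}Y+|Y|\,\phi(t),\qquad \int_k^\infty|\phi|\le Ck^{-1/2}.$$

Since $A-\lambda\succeq0$, we have $|Y|\le C|Y(k)|$. Each component of $Y$ in an eigenbasis of $A$ therefore converges. A component with eigenvalue $\lambda$ changes by at most $Ck^{-1/2}|Y(k)|$.

Choose a unit $a\perp\nu$ such that $\nu\times a$ is an eigenvector for $\lambda$. If $x(k)=(0,0,a)$, then $\zeta_1(k)=0$, and hence $Y(\infty)\ne0$ for large $k$. By Lemma 4, $(1+t)^\mu x\not\to0$ for almost every initial estimate.

Every filter solution either decays exponentially or is eventually slow. Thus $|x|=O(t^{-\mu})$ always, and $t^\mu u$ has a nonzero limit almost always.

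If $\kappa<\kappa_*$, then $\mu>1/2$. By (5), $\int_T^{2T}\|e\|\le C_0T^{1/2-\mu}$. These bounds are summable over dyadic $T$, so Remark 1 applies.

If $\kappa\ge\kappa_*$, then $\mu\le1/2$. For almost every initial estimate, $\omega_*=t^{-\mu-1/2}(\omega_1+o(1))$ with $\omega_1\ne0$. The remainder in (12) is integrable, since $\int_T^{2T}F/r\le C_0T^{-\mu}$. If $\tilde R$ had a limit $R_c$, then $\dot S$ would equal $t^{-\mu-1/2}(R_c[\omega_1]_\times+o(1))$ plus an integrable term. This would make $S$ unbounded, a contradiction. ∎

### B. Stochastic Filter with IMU

Let $M\succ0$ be the matrix of IMU reference directions in [1], and put $\breve M=\mathrm{Tr}(M)\mathbf I_3-M$. Let $\underline\lambda$ be the least eigenvalue of $\breve M$. Exact IMU measurements provide $\mathrm{Tr}\,\tilde R$ and the quantities $E,\Upsilon$ defined by
$$E=\tfrac14\mathrm{Tr}\big((\mathbf I_3-\tilde R)M\big),\qquad [\Upsilon]_\times=\tfrac12(\tilde RM-M\tilde R^\top).$$
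Algorithm 1 of [1] uses (1) and (2) with
$$f_i=w_i|e_i|^2\varepsilon_i,\qquad g=-\tfrac12(E+1)e^E\hat R^\top\Upsilon,$$
and
$$
\begin{aligned}
W_\Omega&=\Big(\frac{k_1\mathbf I_3}{\underline\lambda(1+\mathrm{Tr}\,\tilde R)}+\frac{E+2}{4(E+1)}\mathrm{diag}(\hat\sigma)\Big)\hat R^\top\Upsilon,\qquad W_V=-k_3\sum_if_i,\\
\dot{\hat p}_i&=-k_pe_i+\hat R(y_i\times W_\Omega),\qquad \dot{\hat b}=-\Gamma\eta-k_b\Gamma\hat b,\\
\dot{\hat\sigma}_j&=\tfrac18\Gamma_\sigma(E+2)e^E(\hat R^\top\Upsilon)_j^2-k_\sigma\Gamma_\sigma\hat\sigma_j .
\end{aligned}\tag{13}
$$
Here $k_p$ stands for the ratio $k_2/\varrho$ of [1]. We keep the gyroscope noise-free and allow translational noise:
$$V_m\,dt=(V+b_V)\,dt+\mathcal Q_V(t)\,d\beta,$$
where $\beta$ is Brownian motion and $\mathcal Q_V$ has operator norm at most $q$.

**Theorem 3.** Suppose the bearing is planar and $|\bar y(t)|\to\infty$. Let all gains in (13) be positive, $\hat\sigma(0)\ge0$, and $\mathrm{Tr}\,\tilde R(0)\ne-1$.

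1. For every bias and every $q$, we have $\mathbb E|a^\top\hat b_V(t)|\to0$.
2. Put $b_a=a^\top b_V$, $b^\circ=b-(0,b_aa)$ and $\delta=|b^\circ|+q^2$. If $\delta\le1$, then
$$\limsup_{t\to\infty}\mathbb E\Big[E+\sum_i|e_i|^4\Big]\le C\delta^2,\qquad \limsup_{t\to\infty}\frac1t\,\mathbb E\Big|\tilde P(t)-b_a\int_0^tRa\Big|\le C\delta .$$

The constant $C$ may depend on $M$ and $b_a$, but not on $b^\circ$ or $q$.

*Proof.* The coupling term in $\dot{\hat p}_i$ cancels $W_\Omega$ in the landmark error, so
$$de_i=-\big[k_pe_i+\hat R(\tilde b_\Omega\times y_i+\tilde b_V-W_V)\big]dt-\hat R\mathcal Q_Vd\beta .$$
Also $\frac d{dt}(Ee^E)=-g^\top(\tilde b_\Omega-W_\Omega)$. The vector $\hat\sigma$ stays bounded and nonnegative.

If $\tilde R$ has angle $\varphi$ and unit axis $\ell$, then
$$E=\tfrac14(1-\cos\varphi)\,\ell^\top\breve M\ell,\qquad \ell^\top\Upsilon=\tfrac12\sin\varphi\;\ell^\top\breve M\ell,\qquad 1+\mathrm{Tr}\,\tilde R=2(1+\cos\varphi).\tag{14}$$
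These identities imply $g^\top W_\Omega\le-cEe^E$, as in [1, Lemma 1].

We center the Lyapunov function at a false bias. Put $\check b=\tilde b-b_as$, with $s$ from Lemma 1, and
$$\mathcal W=\sum_i\frac{w_i}4|e_i|^4+Ee^E+\tfrac12\check b^\top\Gamma^{-1}\check b .$$
By Itô's formula, its drift satisfies
$$\mathcal{LW}\le-k_p\sum_iw_i|e_i|^4-cEe^E+Cq^2\|e\|^2-b_as^\top\eta+\check b^\top\big(k_b\hat b-b_a\Gamma^{-1}\dot s\big).$$
Substitute $\hat b=b^\circ-b_a(s_\Omega,0)-\check b$. Since $g$ is bounded, Lemma 1 and Young's inequality give
$$\mathcal{LW}\le-c\mathcal W+C(\chi+\delta^2).\tag{15}$$

By localization, (15) rules out finite-time explosion of $e$ and $\hat b$. The singular set $\varphi=\pi$ is also never reached. Indeed, (14) gives
$$\tfrac d{dt}\mathrm{Tr}\,\tilde R\ge\tfrac{k_1}2(1-\cos\varphi)-C_0(1+|\tilde b_\Omega|)\sin\varphi ,$$
which is positive near $\varphi=\pi$ while $\tilde b_\Omega$ is bounded. So the solution is global, $\mathbb E\mathcal W$ is bounded, and $\limsup\mathbb E\mathcal W\le C\delta^2$.

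For part 1, put $Z=s^\top\Gamma^{-1}\hat b$. Lemma 1 gives
$$\dot Z=-k_b\gamma_2Z+O\big(\chi(1+\mathcal W)\big),\qquad a^\top\hat b_V=\gamma_2Z+O\big(\chi(1+\mathcal W)\big),$$
with constants that may depend on $b$. Since $\chi\to0$, the claim follows.

For part 2, the first bound is already proved. For the second, use
$$d(\hat P-P)=\big[Rb_V+(\hat R-R)(V+b_V)-\hat R(\hat b_V+W_V)\big]dt+\hat R\mathcal Q_Vd\beta .$$
The drift differs from $b_aRa$ by at most $C(|b^\circ|+\mathcal W^{1/2}+\mathcal W^{3/4})$. The martingale has expected norm $O(\sqrt t)$. Finally, $\tilde P=\hat P-P+(\mathbf I_3-\tilde R)P$, and the last term is at most $C\mathcal W^{1/2}(|P(0)|+t)$. Take expectations and divide by $t$. ∎

**Remark 2.** In level flight, $Ra$ is constant. For $b_a\neq0$ and small $\delta$, the position error and the map $\hat p_i=\tilde P+\tilde Rp_i+e_i$ therefore drift linearly. For $\delta=0$, the attitude error and all landmark innovations tend to zero while the map moves at the full uncorrected bias $b_a$. This happens even from a perfect initial estimate.

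### C. Other Bias Laws

The next result allows arbitrary innovations, including ones computed from a known map.

**Theorem 4.** Suppose the bearing is planar, $|\dot{\bar y}|\le h$, and $\Theta(\infty)\le1$. Let $\dot{\hat b}=-\Gamma\eta$, where $\Gamma$ is any constant positive definite $6\times6$ matrix and $\eta$ has the form (1). If $|\tilde b|\le N$ at all times and $\int_0^\infty(|g|^2+\sum_i|f_i|^2)\le N^2$, then
$$\sup_t\big|(0,a)^\top\Gamma^{-1}\big(\tilde b(t)-\tilde b(0)\big)\big|\le CN\sqrt{\Theta(\infty)} .$$

*Proof.* The derivative of $s^\top\Gamma^{-1}\tilde b$ is $s^\top\eta+\dot s^\top\Gamma^{-1}\tilde b$. By Lemma 1 and Cauchy–Schwarz, its $L^1$ norm is at most $CN(\sqrt{\Theta(\infty)}+\Theta(\infty))$. Replacing $s$ by $(0,a)$ costs at most $CN\sup\chi$, and $\chi(t)^2\le C\int_t^{t+1}\chi^2$. ∎

On a radial line leaving range $r_1$ at constant speed, $\Theta(\infty)\le1/(|V|r_1)$. Suppose a design bounds $N$ in terms of the initial errors alone, as the identity (5) does for filter solutions. Then it cannot correct a given error with $(0,a)^\top\Gamma^{-1}\tilde b(0)\neq0$ once $r_1$ is large. This also covers the noise-free filter (13) with $k_b=0$. There, using $\tilde b$ in place of $\check b$ gives $\dot{\mathcal W}\le-c(E+\sum_i|e_i|^4)$, which bounds $N$ because $|g|^2\le CE$.

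To remove the obstruction, we give up the form (1). Centering landmarks to separate attitude from position is known in pose estimation [13], [14], and a cascade is used for SLAM in [15].

**Theorem 5.** In the noise-free filter (2), (3), replace $\eta$ by
$$\Big(\sum_iw_i(y_i-\bar y)\times\varepsilon_i,\ \sum_iw_i\varepsilon_i\Big).$$
Then, for every motion and initial estimate, $|x(t)|\le C_0e^{-ct}$ and $(\tilde R,\tilde P)$ converges.

*Proof.* The triple $((\varepsilon_i-\bar\varepsilon)_i,\tilde b_\Omega,0)$ is a solution of the original filter for the motion with the same attitude and $P\equiv\bar p$. For that motion, $\Theta(t)=t$. By Theorem 1, this triple and $\xi_\Omega$ decay exponentially.

The remaining variables satisfy
$$\dot{\bar\varepsilon}=-\omega\times\bar\varepsilon-(k_p+mk_w)\bar\varepsilon-\tilde b_V-\xi_\Omega\times\bar y,\qquad \dot{\tilde b}_V=m\gamma_2\bar\varepsilon .$$
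Eventually $|\omega|\le1+\sup|\Omega|$. For a small constant $\varsigma>0$, the function
$$H=\frac m2|\bar\varepsilon|^2+\frac{|\tilde b_V|^2}{2\gamma_2}+\varsigma\,\bar\varepsilon^\top\tilde b_V$$
is positive definite and then satisfies $\dot H\le-cH+C|\xi_\Omega\times\bar y|^2$. Since $|\bar y|$ grows at most linearly, the forcing decays exponentially. The argument of Remark 1 completes the proof. ∎

## V. Numerical Example

The values below follow from Theorem 2, and no simulation is used. Take the landmarks $(\pm6,0,0)$ and $(0,\pm6,0)$ and the weights $w_i=20$ from [1, Section V]. Keep its initial position $(0,0,3)$ and velocity $V=(2.5,0,0)$, and set its yaw rate to zero.

Then $J=\mathrm{diag}(1440,1440,2880)$, $\lambda=1440$, and
$$\omega_0=\frac{V\times\tilde b_V(\infty)}{|V|^2}.$$
For almost every initial estimate, the deterministic filter reports a path that is a planar logarithmic spiral to leading order. A residual bias of $0.1$ m/s turns the map by about $5.3^\circ$ for each tenfold increase in time.

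For square-root escape along the same line, the threshold is $\kappa_*=2880\,\gamma_2/k_p$. A large $\gamma_2$ raises this threshold, but no choice of gains removes the spiral at constant speed.

## VI. Conclusion

For bounded velocities and exact landmark measurements, the integral $\Theta$ determines the worst-case bias convergence of the deterministic filter of [1] at long range. On straight lines without rotation, the frame has a separate, explicit threshold at square-root escape. The stochastic filter loses a bias component on escaping motions of planar bearing, even with an exact IMU and a noise-free gyroscope. Centering the landmarks restores exponential convergence of the deterministic filter on every bounded-velocity motion.

The lower bounds use the bearing conditions of Definition 1. The exact rate for an arbitrary tumbling motion is not determined here.
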